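# SIGNED DETERMINANTAL EVIDENCE POOLING IN LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DENO pools a bag of $N$ instances by contrasting two log-determinants of a dense, degree-normalized kernel $L$. Direct evaluation takes cubic time, and even forming $L$ takes quadratically many kernel evaluations. We ask how many pairs of instances must be compared to obtain the score. For evidence bounded by $B$, we show that linearly many suffice, with no assumption on dimension, bandwidth, rank, or smallest similarity. The error is $\varepsilon$ times the effective number of sources, $\operatorname{tr}L$, so both log-determinants are obtained to relative accuracy. For $B<2\log(2+2\sqrt2)\approx3.15$, the optimal number of kernel evaluations is $\Theta_B(\min\{N/\varepsilon^2,N^2\})$, and an unbiased estimator attains it. Stronger evidence is provably more expensive: over nonnegative positive semidefinite kernels, the optimal exponent $p$ in a cost of $N\varepsilon^{-p}$ lies between $\max\{2,e^{B/4}/24\}$ and $\max\{2,e^{B/4}\}$. The exponent is unbounded in $B$ for Gaussian kernels as well.

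## 1 INTRODUCTION

Multiple-instance learning (MIL) assigns one label to a bag of instances (Dietterich et al., 1997). Mean and max pooling process a bag in linear time, but they never compare instances. DENO (Anonymous, 2027) compares every pair and discounts redundant support through a signed contrast of log-determinants. Its authors give an $O(N^3)$ evaluation cost and identify large bags as a limitation. A quadratic cost may seem unavoidable: one hidden duplicate pair doubles two normalizing degrees, and finding that pair takes $\Omega(N^2)$ comparisons. We ask whether *discounting* redundancy is cheaper than *locating* it.

Existing methods leave this question open. Stochastic Chebyshev estimators (Han et al., 2015) need products with the dense matrix. Nyström methods (Musco & Musco, 2017) read about $N$ times the effective dimension in entries, which is quadratic when most instances are distinct. Density estimation gives subquadratic algorithms for particular kernels, but its cost per degree grows as the density decreases (Charikar et al., 2020; Bakshi et al., 2023; Shah et al., 2025). Closest to our work, Cohen-Steiner et al. (2018) estimate the spectrum of a normalized graph by random walks, and Bakshi et al. (2023) adapt their method to kernel graphs. The resulting error in a log-determinant is proportional to $N$. On a redundant bag, this can greatly exceed the entire DENO score.

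We give a linear-time estimator whose error is proportional to the effective number of sources instead. It never forms $L$. Its main step expands the determinant in order of decreasing degree, which keeps every importance weight of the associated random walk at most one, however uneven the multiplicities are. A variational correction then squares the approximation error.

Our contributions are threefold. First, to our knowledge, we give the first linear-time relative approximation of these log-determinants that holds for every nonnegative positive semidefinite (PSD) kernel with unit diagonal. Second, we prove that for moderate evidence its cost is optimal in both $N$ and $\varepsilon$, with no logarithmic loss, already on Gaussian bags. Third, we determine the optimal accuracy exponent at every evidence level up to an absolute factor.

The third result builds on the hidden-subspace problem of Shepherd (2010) and its use for traces of sparse matrices by Ji et al. (2026); see also Zhang & Shao (2026) and Li et al. (2026). Our additions there are its realization by nonnegative PSD and Gaussian kernels, the dependence on $B$, and the extra factor $N$.

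## 2 Linear-Time Determinantal Evidence

We first fix the computational model and the error scale. We then construct the estimator in three steps and state its guarantees. All proofs are in Appendix A.

### 2.1 Problem Setup and Error Scale

Call $C\in[0,1]^{N\times N}$ *admissible* if it is symmetric and PSD with unit diagonal. This includes DENO's Gaussian kernel $C_{ij}=\exp(-\|m_i-m_j\|^2/2\ell^2)$ in every dimension. Define

$$d_i=\sum_jC_{ij},\qquad w_i=1/d_i,\qquad L_{ij}=\sqrt{w_iw_j}\,C_{ij}.$$

For $x\ge0$ and $X=\operatorname{diag}(x)$, put $F(x)=\log\det(I+X^{1/2}LX^{1/2})$. Given evidence $e\in[-B,B]^N$, the determinantal evidence is

$$\mathcal A(L,e)=2\big[F(\exp(e/2))-F(\exp(-e/2))\big],$$

with entrywise exponentials. It therefore suffices to estimate $F(x)$ for $x\in[1/s,s]^N$, where $s=e^{B/2}$. Throughout, $B>0$, and $O_B$ hides constants that depend only on $B$.

We measure error against the *effective number of sources*

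$$N_{\rm eff}=\operatorname{tr}L=\sum_iw_i\in[1,N].$$

A bag of replicas of $J$ kernel-separated sources has $N_{\rm eff}=J$. Since $L$ is PSD and similar to a stochastic matrix, $0\preceq L\preceq I$. Monotonicity of $F$ and concavity of the logarithm give

$$\log(1+1/s)\,N_{\rm eff}\le F(x)\le s\,N_{\rm eff}.$$

Thus error $\varepsilon N_{\rm eff}$ in a log-determinant is relative error $O_B(\varepsilon)$. We use the same scale for $\mathcal A$, which can vanish by cancellation.

Let $Q_B(N,\varepsilon)$ be the least worst-case number of entries of $C$ that an adaptive randomized algorithm must read to estimate $\mathcal A$ within $\varepsilon N_{\rm eff}$ with probability at least $9/10$. Let $Q_B^{\rm G}$ be the same quantity for Gaussian kernels of unrestricted dimension. The *cost* of an algorithm counts kernel evaluations, real arithmetic operations, and random draws.

For the analysis, choose unit vectors $\phi_i$ with $\langle\phi_i,\phi_j\rangle=C_{ij}$. The matrices $AA^\top$ and $A^\top A$ share their nonzero eigenvalues, so

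$$\sum_jw_j\phi_j\phi_j^\top\preceq I,\qquad F(x)=\log\det\Big(I+\sum_jx_jw_j\phi_j\phi_j^\top\Big).\tag{1}$$

### 2.2 Inverse-Degree Sampling

For a known nonzero vector $h\ge0$, let $Z(h)=\sum_jh_jw_j$. We can sample in proportion to $h_jw_j$ without knowing the degrees.

A *trial* draws $i$ in proportion to $h_i$. It then repeatedly draws a uniform $j\in\{1,\dots,N\}$ and stops with probability $C_{ij}$. The trial succeeds if it stops at $j=i$. Run trials until the third success, let $t$ be the number of trials, and return

$$\iota=\text{the index of the first successful trial},\qquad \widehat Z=\frac{2\|h\|_1}{t-1}.\tag{2}$$

For $h=0$, return $\widehat Z=0$ and any index. High-degree instances rarely succeed, but their trials are also short. This combines the coverage sampling idea of Karp et al. (1989) with the inverse sampling estimator of Haldane (1945).

### 2.3 Degree-Ordered Walks

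Write $j\succ i$ if $(d_j,j)>(d_i,i)$ lexicographically. Degree orders are a standard device in subgraph counting (Chiba & Nishizeki, 1985; Eden et al., 2017). We apply one to the determinant.

For a root $i$ and $\xi\in[0,1]$, set $y_j=x_j$ for $j\succ i$, $y_i=\xi x_i$, and $y_j=0$ otherwise. Define

$$M=\sum_jy_jw_j\phi_j\phi_j^\top,\qquad u=(I+M)^{-1}\phi_i,\qquad\theta(i,\xi)=\langle\phi_i,u\rangle.$$

Then

$$\boxed{F(x)=\sum_iw_ix_i\int_0^1\theta(i,\xi)\,d\xi.}\tag{3}$$

To approximate $u$, run a walk $i_0=i,i_1,\dots$ that moves from $j$ to $j'$ with probability $C_{jj'}/d_j$. As in Monte Carlo matrix inversion (Forsythe & Leibler, 1950), attach a weight to each prefix:

$$\zeta_t=\frac{d_i}{d_{i_t}}\Big(\prod_{a=1}^t\frac{y_{i_a}}s\Big)\phi_{i_t}.\tag{4}$$

The degree ratio can be of order $N$. However, the product vanishes whenever that ratio exceeds one. The order itself is never computed, since only visited instances are compared with the root.

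Let $T_n$ be the Chebyshev polynomials of the first kind, and define

$$r(a)=\exp\big(-2\operatorname{arsinh}a^{-1/2}\big),\qquad r=r(s),\qquad\varrho=3+2\sqrt2,\qquad k_l=\lceil\varrho^{2l}\rceil,$$

$$p_l(z)=\frac{1-r}{1+r}\Big(1+2\sum_{n=1}^lr^nT_n(1-2z)\Big)=\sum_{t=0}^lp_{l,t}z^t.$$

The level-$l$ approximation $v_l$ of $u$ is the average of $k_l$ independent copies of $\sum_tp_{l,t}\zeta_t$. We set $v_{-1}=0$.

### 2.4 Variational Correction

We estimate $\theta$ through the quadratic functional

$$\mathcal E(v)=2\langle\phi_i,v\rangle-\|v\|^2-\sum_jy_jw_j\langle v,\phi_j\rangle^2,$$

which attains its maximum $\theta$ at $u$. Its last sum involves all the degrees, so we sample it.

Draw $v_l$ and $v_{l-1}$ independently, and set $h_j=\langle v_l,\phi_j\rangle^2-\langle v_{l-1},\phi_j\rangle^2$. In $\mathcal E(v_l)-\mathcal E(v_{l-1})$, replace $\sum_jy_jw_jh_j$ by the average of $k_l$ independent copies of $\widehat Z\,y_\iota\operatorname{sign}(h_\iota)$, obtained by applying (2) to $|h|$. Call the result $D_l$.

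Finally, draw the root $i$ and a normalizer $\widehat Z_0$ by applying (2) to the all-ones vector, and draw $\xi$ uniformly. Generate $D_l$ with fresh randomness and return

$$\boxed{Y_l=\widehat Z_0\,x_i\,D_l.}\tag{5}$$

The estimator of $F(x)$ averages copies of $Y_l/\pi_l$, where the level is drawn with probability $\pi_l\propto(r^2/\varrho)^l$. For strong evidence the levels are truncated. This last step is randomized multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015).

### 2.5 Theoretical Guarantees

**Arbitrary bags.** Define

$$\kappa(B)=\frac{\operatorname{arsinh}1}{\operatorname{arsinh}e^{-B/4}},\qquad B_*=2\log(2+2\sqrt2).$$

Then $\varrho=r^{-\kappa}$ and $\kappa>1$. Concavity of $\operatorname{arsinh}$ gives $\kappa\le e^{B/4}$. Since $\sinh^2(\tfrac12\operatorname{arsinh}1)=(\sqrt2-1)/2$, we have $\kappa<2$ exactly when $B<B_*$.

**Theorem 1 (Linear-Time Evaluation).** *For every $B>0$ and $\varepsilon\in(0,1/2]$, there is an estimator that satisfies, for every admissible $C$ and $e\in[-B,B]^N$,*

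$$\boxed{\mathbb E\big(\widehat{\mathcal A}-\mathcal A(L,e)\big)^2\le\varepsilon^2N_{\rm eff}^2.}$$

*If $B<B_*$, it is unbiased and has expected cost $O_B(N\varepsilon^{-2})$. If $B\ge B_*$, it has expected cost $O_B(N\varepsilon^{-\kappa(B)}\log^3(1/\varepsilon))$. The same statements hold for each log-determinant separately.*

Applying the theorem with $\varepsilon/5$ and stopping at twenty times the expected cost gives the same bounds for $Q_B$.

The full DENO score is $z=\beta\mathcal A/\tau+(1-\beta)N^{-1}\sum_ie_i$, and its mean branch can be computed exactly. Hence, for $z\ne0$, the estimated score has the wrong sign with probability at most $(\beta\varepsilon N_{\rm eff}/\tau z)^2$.

**Moderate evidence.** If evidence is read as log-odds, $B<B_*$ allows instance odds up to about $23:1$. In this range the estimator is optimal.

**Theorem 2 (Optimality for Moderate Evidence).** *There are absolute constants $c,N_0>0$ such that $Q^{\rm G}_B(N,\varepsilon)\ge c\min\{B^2N/\varepsilon^2,N^2\}$ whenever $N\ge N_0$ and $\varepsilon\le B/208$. For these $N,\varepsilon$ and $B<B_*$, both $Q_B$ and $Q_B^{\rm G}$ are therefore*

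$$\boxed{\Theta_B\big(\min\{N/\varepsilon^2,\ N^2\}\big).}$$

**Strong evidence.** Let $p(B)$ be the infimum of all $p$ for which $Q_B(N,\varepsilon)=O_{B,p}(N\varepsilon^{-p})$, uniformly in $N$ and $\varepsilon\le1/2$. Define $p^{\rm G}(B)$ in the same way from $Q_B^{\rm G}$.

**Theorem 3 (Accuracy Exponent).** *For every $B>0$,*

$$\boxed{\max\Big\{2,\frac{e^{B/4}}{24}\Big\}\le p(B)\le\max\{2,\kappa(B)\}\le\max\{2,e^{B/4}\}.}$$

*Moreover, $\max\{2,c\sqrt B\}\le p^{\rm G}(B)\le p(B)$ for an absolute constant $c>0$.*

Thus the cost is linear in bag size at every fixed evidence level, but no single power of $1/\varepsilon$ suffices for all levels.

## 3 Discussion and Conclusion

The DENO score can be estimated with far fewer comparisons than are needed to normalize its kernel. The cost has the same order in $N$ as mean pooling, and the error scales with the effective number of sources. The strength of the evidence determines the price of additional accuracy.

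These results have three limitations. The lower bounds concern algorithms that access the geometry through kernel values, and access to coordinates may permit a better dependence on $\varepsilon$. For large $B$, the order $e^{B/4}$ is sharp for admissible kernels, while a gap between $\sqrt B$ and $e^{B/4}$ remains for Gaussian kernels. Finally, the results concern evaluation of a fixed model. The constants are not optimized, and we report no experiments.

## A PROOFS OF THEORETICAL GUARANTEES

Section A.1 analyzes the estimator. Section A.2 converts kernel queries into bit queries and proves Theorem 2. Sections A.3 and A.4 prove Theorem 3.

We use two Chebyshev expansions. For $a>0$, $\rho=r(a)$, and $z\in[0,1]$, writing $\cos\vartheta=1-2z$ gives $1-2\rho\cos\vartheta+\rho^2=(1-\rho)^2(1+az)$. The Fourier series of the Poisson kernel and of its logarithm yield

$$\frac1{1+az}=\frac{1-\rho}{1+\rho}\Big(1+2\sum_{j\ge1}\rho^jT_j(1-2z)\Big),\qquad\log(1+az)=2\sum_{j\ge1}\frac{\rho^j}j\big(1-T_j(1-2z)\big).\tag{6}$$

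### A.1 Linear-Time Evaluation

**Lemma 1 (Inverse-Degree Sampling).** *For $h\ne0$, the outputs of (2) are independent, and*

$$\Pr(\iota=j)=h_jw_j/Z(h),\qquad\mathbb E\widehat Z=Z(h),\qquad\mathbb E\widehat Z^2\le2Z(h)^2.$$

*The expected cost is $O(N)$.*

*Proof.* A trial that draws $i$ succeeds with probability $C_{ii}/d_i=w_i$. Thus each trial succeeds with probability $\alpha=Z(h)/\|h\|_1$. The indices of successful trials have the stated law and are independent of the pattern of successes.

For $n\ge3$, $\Pr(t=n)=\binom{n-1}2\alpha^3(1-\alpha)^{n-3}$. Summation gives

$$\mathbb E\frac2{t-1}=\alpha,\qquad\mathbb E\frac4{(t-1)^2}\le\mathbb E\frac4{(t-1)(t-2)}=2\alpha^2.$$

Every uniform draw produces a success with probability exactly $1/N$, whatever the current $i$. The expected number of draws is therefore $3N$. An alias table, built in $O(N)$ operations, starts each trial in constant time. □

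**Lemma 2 (Degree-Ordered Representation).** *Identity (3) holds. For every root $i$ and every $\xi$, the vectors (4) satisfy $\mathbb E\zeta_t=(M/s)^t\phi_i$ and $\|\zeta_t\|\le1$.*

*Proof.* We have $\partial_\xi\log\det(I+M)=w_ix_i\theta(i,\xi)$. The $i$th term of (3) is therefore the increase in the log-determinant when $i$ joins the instances $j\succ i$. These increases telescope to $F(x)$ by (1).

The probability of a path, multiplied by $d_i/d_{i_t}=w_{i_t}/w_{i_0}$, is $\prod_{a=1}^tw_{i_a}C_{i_{a-1}i_a}$. Hence

$$\mathbb E\zeta_t=\sum_{i_1,\dots,i_t}\Big(\prod_{a=1}^t\frac{y_{i_a}w_{i_a}C_{i_{a-1}i_a}}s\Big)\phi_{i_t}=(M/s)^t\phi_i.$$

If $t\ge1$ and $\zeta_t\ne0$, then $y_{i_t}\ne0$, so $d_{i_t}\ge d_i$. Every scalar factor in (4) is then at most one. Finally, $\zeta_0=\phi_i$. □

**Lemma 3 (Sparse Resolvent).** *Uniformly in $C,x,i,\xi$,*

$$\big(\mathbb E\|v_l-u\|^4\big)^{1/4}=O_B(r^l).$$

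*The number $\|v_l\|^2$ and all $N$ inner products $\langle v_l,\phi_j\rangle$ can be computed at cost $O(N(l+1)k_l)$.*

*Proof.* We bound the bias and then apply Maurey's averaging argument (Pisier, 1981). By (1), $0\preceq M/s\preceq I$. Lemma 2 and (6) give

$$\|\mathbb Ev_l-u\|\le\frac{2r^{l+1}}{1+r}\le r^l.$$

The zeros of $T_n(1-2z)$ are positive, so its coefficients alternate in sign. Their absolute values sum to $T_n(3)\le\varrho^n$. Since $r\varrho=r^{1-\kappa}>1$,

$$b_l:=\sum_t|p_{l,t}|=O_B\big((r\varrho)^l\big).$$

By Lemma 2, each of the $k_l$ averaged vectors lies within $2b_l$ of its mean. For independent centered vectors $g_1,\dots,g_k$ of norm at most $b$, expanding the fourth power gives $\mathbb E\|\sum_ag_a\|^4\le3k^2b^4$. The fluctuation of $v_l$ in $L^4$ is thus $O(b_l/\sqrt{k_l})=O_B(r^l)$.

At each visited instance $j$, read row $j$ of $C$. This supplies $d_j$, $y_j$, and the next transition. Writing $v_l=\sum_ja_j\phi_j$, the same rows give $Ca=(\langle v_l,\phi_j\rangle)_j$ and $\|v_l\|^2=a^\top Ca$. □

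**Lemma 4 (Level Estimates).** *The variable $Y_l$ in (5) has expected cost $O(N(l+1)\varrho^{2l})$. For every $l,l_*\ge0$,*

$$\mathbb EY_l^2=O_B(r^{4l})N_{\rm eff}^2,\qquad\Big|F(x)-\sum_{l=0}^{l_*}\mathbb EY_l\Big|=O_B(r^{2l_*})N_{\rm eff}.$$

*Proof.* Fix $i$ and $\xi$. Completing the square gives

$$0\le\theta-\mathcal E(v)=\langle v-u,(I+M)(v-u)\rangle\le(1+s)\|v-u\|^2.\tag{7}$$

Write $v=v_l$ and $v'=v_{l-1}$. Because $\|u\|\le1$, the error bound of Lemma 3 also holds for $v_{-1}=0$.

By Lemma 1, the mean of $D_l$ given $v,v'$ is $\mathcal E(v)-\mathcal E(v')$. This has second moment $O_B(r^{4l})$, by (7) and Lemma 3.

To bound the conditional variance, use Cauchy–Schwarz and (1):

$$Z(|h|)=\sum_jw_j\,|\langle v-v',\phi_j\rangle|\,|\langle v+v',\phi_j\rangle|\le\|v-v'\|\,\|v+v'\|.$$

The conditional variance is therefore at most $2s^2\|v-v'\|^2\|v+v'\|^2/k_l$. By Lemma 3 and Cauchy–Schwarz, its expectation is $O_B(r^{2l}\varrho^{-2l})$. Since $\varrho^{-1}<r$, we conclude that $\mathbb ED_l^2=O_B(r^{4l})$.

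Now average over $i$ and $\xi$. The normalizer $\widehat Z_0$ is independent of $(i,\xi,D_l)$, with mean $N_{\rm eff}$ and second moment at most $2N_{\rm eff}^2$. This proves the first bound. The expectations telescope:

$$\sum_{l=0}^{l_*}\mathbb EY_l=\sum_iw_ix_i\int_0^1\mathbb E\big[\mathcal E(v_{l_*})\mid i,\xi\big]\,d\xi.$$

The second bound follows from (3), (7), and Lemma 3.

Beyond the walks, $Y_l$ uses $k_l+1$ calls to (2) and one row for each returned index. This gives the cost. □

*Proof of Theorem 1.* It suffices to estimate each $F(x)$ with root-mean-square error $\varepsilon N_{\rm eff}/4$. Draw $l\in\{0,\dots,l_*\}$ with probability $\pi_l\propto(r^2/\varrho)^l$. The normalizing sum lies in $[1,2]$. By Lemma 4, $Y_l/\pi_l$ has second moment $O_B(\Sigma)N_{\rm eff}^2$ and expected cost $O(N\Sigma')$, where

$$\Sigma=\sum_{l\le l_*}(r^2\varrho)^l,\qquad\Sigma'=\sum_{l\le l_*}(l+1)(r^2\varrho)^l,\qquad r^2\varrho=r^{2-\kappa}.$$

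If $\kappa<2$, take $l_*=\infty$. Both sums converge, and Lemma 4 shows that the estimator is unbiased. Average $O_B(\varepsilon^{-2})$ copies.

If $\kappa\ge2$, choose $l_*$ with $r^{2l_*}=\Theta_B(\varepsilon)$ so that the bias is at most $\varepsilon N_{\rm eff}/8$. Then $\Sigma=O_B(\varepsilon^{1-\kappa/2}\log(1/\varepsilon))$ and $\Sigma'\le(l_*+1)\Sigma$. Averaging $O_B(\Sigma\varepsilon^{-2})$ copies gives the stated error and cost. □

### A.2 Optimality for Moderate Evidence

All lower bounds use the constant evidence $B\mathbf 1$. Consider kernels $C^z$ indexed by bit strings $z$. Call this family *$\Delta$-local* if there are a graph $\Gamma$ of maximum degree at most $\Delta$, a constant $\eta$, and an assignment of at most one bit to each vertex, such that:

- $C^z_{uv}=\eta$ for distinct nonadjacent $u,v$;
- for adjacent $u,v$, the entry $C^z_{uv}$ depends on $z$ only through the bits assigned to $u$ and $v$.

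The same bit may be assigned to several vertices.

**Lemma 5 (Random Relabeling).** *Let $h$ be an integer with $4\le h\le N/4$. Suppose an algorithm makes $q\le hN/(12\Delta)$ queries and estimates $\mathcal A$ within $\varepsilon N$ with probability at least $9/10$ on every relabeling of a $\Delta$-local family. Then, for every $z$, reading at most $2h$ bits suffices to achieve this error with probability at least $0.83$.*

*Proof.* Run the algorithm on $(C^z_{\sigma(i)\sigma(j)})_{ij}$ for a uniform permutation $\sigma$. This leaves $\mathcal A$ unchanged. Call a query a *hit* if it maps to an edge of $\Gamma$ and at least one of its labels has appeared in no earlier hit. Abort at the $h$th hit. Only the bits at endpoints of hits are needed.

To bound the abort probability, fix $z$, the algorithm's coins, and times $t_1<\dots<t_h\le q$. Consider an auxiliary run. At these times it reveals $\sigma$ on both queried labels and answers correctly. At other times it answers correctly if the labels are equal or both already revealed, and answers $\eta$ otherwise.

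This run learns nothing about $\sigma$ beyond the revealed labels. Given its past, the query at time $t_a$ contains an unrevealed label and maps to an edge with probability at most $\Delta/(N-2h)\le2\Delta/N$. If the first $h$ hits of the true run occur at $t_1,\dots,t_h$, the two runs agree through $t_h$. The abort probability is therefore at most

$$\binom qh\Big(\frac{2\Delta}N\Big)^h\le\Big(\frac{6q\Delta}{hN}\Big)^h\le2^{-h}\le\frac1{16}.\qquad\square$$

*Proof of Theorem 2.* We reduce from estimating the bias of a coin. Fix $n=\lfloor N/2\rfloor$ disjoint pairs of instances. Make pair $a$ coincide if $z_a=1$, and place all distinct sources at the vertices of a regular simplex. This Gaussian family is $1$-local, and the similarity $\eta$ between distinct sources can be arbitrarily small.

At $\eta=0$, $L$ is an orthogonal projection of rank $N-|z|$, so $\mathcal A=B(N-|z|)$. By continuity, choose $\eta>0$ so that this holds within $\varepsilon N$ for all $z$. An estimate of $\mathcal A$ within $\varepsilon N_{\rm eff}\le\varepsilon N$ then determines $|z|$ within $2\varepsilon N/B\le6\varepsilon n/B$.

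Set

$$\gamma=\max\{13\varepsilon/B,\ 10/\sqrt n\},\qquad h=\lfloor1/(64\gamma^2)\rfloor.$$

For sufficiently large $N_0$, we have $\gamma\le1/16$ and $4\le h\le N/4$. Let the bits be independent with common mean $\frac12+\gamma$ or $\frac12-\gamma$. By Chebyshev's inequality, $|z|$ is within $\gamma n/2$ of its mean with probability at least $0.99$.

If $Q_B^{\rm G}\le hN/12$, Lemma 5 identifies the mean from $2h$ bits with probability at least $0.82$ in each case. The two transcript laws then have total variation distance at least $0.64$. However, each bit contributes relative entropy

$$2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2.$$

The chain rule and Pinsker's inequality bound the distance by $4\gamma\sqrt h\le1/2$, a contradiction. Hence $Q_B^{\rm G}>hN/12$, which is the claimed lower bound. The upper bound follows from Theorem 1 or from reading all of $C$. □

### A.3 Accuracy Exponent under Strong Evidence

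We first record a version of the hidden-subspace problem of Shepherd (2010), with a proof for completeness. Let $n=16^k$, and regard points of $\mathbb F_2^{4k}$ as strings of $k$ digits with 16 values each. Let $H=H_{16}^{\otimes k}$ be the orthogonal Walsh–Hadamard matrix. For sign functions $f,g$ on $\mathbb F_2^{4k}$, with diagonal matrices $O_f,O_g$, define

$$W=(HO_gHO_f)^2.$$

Under the *uniform law*, all signs are independent and uniform. Under the *periodic law*, we draw a uniform subspace $E$ of dimension $2k$. We then give $f$ an independent uniform sign on each coset of $E$, and $g$ one on each coset of $E^\perp$.

**Lemma 6 (Hidden Commutation).** *Under the periodic law, $W=I$. Under the uniform law, $\operatorname{tr}W\le n/2$ with probability at least $1-6\cdot4^{-k}$. An algorithm reading $2^{k-1}$ signs distinguishes the laws with advantage at most $1/8$.*

*Proof.* We have $(HO_gH)_{xy}=\widehat g(x+y)$, where $\widehat g(u)=n^{-1}\sum_xg(x)(-1)^{u\cdot x}$. Under the periodic law, $\widehat g$ vanishes outside $E$. The involutions $HO_gH$ and $O_f$ therefore commute, so $W=I$.

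In general,

$$\operatorname{tr}W=\sum_u\widehat g(u)^2\sum_xf(x)f(x+u).$$

Under the uniform law, $\mathbb E\widehat g(u)^2=1/n$. For $u\ne0$, the inner sum is twice a sum of $n/2$ independent signs. Hence $\mathbb E|\operatorname{tr}W|\le1+\sqrt{2n}\le3\sqrt n$, and Markov's inequality applies.

For the last claim, fix the algorithm's coins and assume it reads exactly $t=2^{k-1}$ distinct signs. Each answer string determines the queried positions. A fixed nonzero vector lies in $E$ with probability at most $4^{-k}$, and the same holds for $E^\perp$. With probability at least $1-\binom t24^{-k}\ge7/8$, no two positions queried in the same function share a coset. Thus each answer string has periodic probability at least $\frac78\,2^{-t}$, compared with uniform probability $2^{-t}$. □

**Cyclic encoding.** As in Ji et al. (2026), we arrange the factors of $W$ on a cycle. Put $\Lambda=4k$. For $0\le t<\Lambda$, let $U_t$ apply $H_{16}$ to digit $t\bmod k$. It first applies $O_f$ if $t\in\{0,2k\}$, or $O_g$ if $t\in\{k,3k\}$. Then $U_{\Lambda-1}\cdots U_0=W$.

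On the vertex set $\mathbb Z_\Lambda\times\mathbb F_2^{4k}$, let the orthogonal matrix $V$ send layer $t$ to layer $t+1$ by $U_t$. Define

$$S=\tfrac12(V+V^\top),\qquad G(a)=\log\det\big(I+\tfrac a2(I-S)\big).$$

Then $\|S\|\le1$, the diagonal of $S$ is zero, and every row has 32 nonzero entries, each $\pm1/8$. The entrywise absolute value $|S|$ does not depend on $f,g$. An entry joining $(t,x)$ to layer $t+1$ depends on at most one sign, $f(x)$ or $g(x)$, which we assign to $(t,x)$.

We have $T_j(S)=(V^j+V^{-j})/2$. Also, $\operatorname{tr}V^j=0$ unless $\Lambda$ divides $j$, and $\operatorname{tr}V^{j\Lambda}=\Lambda\operatorname{tr}W^j$. Thus (6) gives

$$G(a)=G_0(a)+2\sum_{j\ge1}\frac{r(a)^{j\Lambda}}j\big(n-\operatorname{tr}W^j\big),\tag{8}$$

where $G_0$ does not depend on $f,g$.

**Lemma 7 (Exponent Transfer).** *Fix $B$ and $\bar a>\underline a>0$. Suppose that for every large $k$, a relabeling-invariant class of admissible kernels contains a $2^{o(k)}$-local family indexed by $(f,g)$, with $N=2\Lambda n$ and*

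$$\mathcal A(L,B\mathbf 1)=c_k+2[G(a_+)-G(a_-)].$$

*Here $c_k,a_\pm$ do not depend on $f,g$, with $a_+\ge\bar a$ and $0<a_-\le\underline a$. Then the accuracy exponent of this class is at least $\frac{\log2}8\sqrt{\bar a}$.*

*Proof.* The function $r(a)$ is increasing, and $n-\operatorname{tr}W^j\ge0$ for all $j$. By (8), all inputs with $W=I$ have the same value of $\mathcal A$. For large $k$, inputs with $\operatorname{tr}W\le n/2$ exceed this value by at least

$$2n\big(r(\bar a)^\Lambda-r(\underline a)^\Lambda\big)\ge n\,r(\bar a)^\Lambda\ge n\,e^{-8k/\sqrt{\bar a}}.$$

This gap exceeds $2\varepsilon_kN$ for $\varepsilon_k=e^{-8k/\sqrt{\bar a}}/(5\Lambda)$.

Take $h=2^{k-2}$. An algorithm with error $\varepsilon_kN_{\rm eff}$ and at most $hN/(12\Delta)$ queries would, by Lemma 5, distinguish the two laws from $2^{k-1}$ signs. Its advantage would be at least $0.66-6\cdot4^{-k}$, contradicting Lemma 6. The number of queries must therefore be at least

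$$N2^{k-o(k)}=N\varepsilon_k^{-\frac{\log2}8\sqrt{\bar a}+o(1)}.\qquad\square$$

*Proof of Theorem 3, admissible kernels.* Theorems 1 and 2 give the upper bounds and $p(B)\ge p^{\rm G}(B)\ge2$. For the remaining bound, we encode the signs in a two-sheeted lift (Bilu & Linial, 2006), adding diagonal terms to make it PSD:

$$C=\frac15\begin{pmatrix}5I+|S|-S&3I+|S|+S\\3I+|S|+S&5I+|S|-S\end{pmatrix}.$$

This family is $65$-local, with unit diagonal and entries in $[0,1]$. The rows of $|S|$ sum to 4, so every degree is $16/5$. Decomposing into symmetric and antisymmetric vectors shows that $L$ is orthogonally similar to

$$\tfrac18(4I+|S|)\ \oplus\ \tfrac18(I-S).$$

Both blocks are PSD, so $C$ is admissible. The first block does not depend on $f,g$. Lemma 7 applies with $a_\pm=e^{\pm B/2}/4$ and gives

$$p(B)\ge\frac{\log2}{16}e^{B/4}>\frac{e^{B/4}}{24}.\qquad\square$$

### A.4 Gaussian Geometric Specialization

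*Proof of Theorem 3, Gaussian kernels.* Since $p^{\rm G}\ge2$, we may assume that $B$ exceeds a large absolute constant. We first embed the support graph of $S$ so that neighbors are close and similarity degrees stay bounded. We then encode the signs in an orthogonal component. The first step follows the multiscale method of Tessera (2011).

**Unsigned geometry.** Fix $3\le R\le k$. Let $\mathbf b[t,x]$ be orthonormal basis vectors labeled by $t\in\mathbb Z_\Lambda$ and by the digits of $x$ outside positions $t,\dots,t+R-1$ modulo $k$. Define the unit vectors

$$\chi_R(t,x)=\sqrt{2/R}\,\sum_{a=1}^{R-1}\sin(\pi a/R)\,\mathbf b[t-a,x].$$

An edge from layer $t$ to layer $t+1$ changes only digit $t\bmod k$, and every label in this sum omits that digit. The endpoints of an edge therefore have inner product

$$\frac2R\sum_{a=1}^{R-2}\sin\frac{\pi a}R\,\sin\frac{\pi(a+1)}R=\cos\frac\pi R.$$

For each $u$, at most $R^216^R\le64^R$ vertices $v$ satisfy $\langle\chi_R(u),\chi_R(v)\rangle\ne0$.

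Set $R_0=\lfloor B/10\rfloor$, $R_j=2^jR_0$, and $\lambda_j=10\cdot3^jR_0$. With $N=2\Lambda n$, let $J$ be the least index such that $\lambda_J\ge\log N$. For fixed $B$, we have $R_J=O_B(k^{\log2/\log3})=o(k)$. For large $k$, define

$$\Psi_u=\bigoplus_{j=0}^J\sqrt{\lambda_j}\,\chi_{R_j}(u),\qquad K_{uv}=\exp\big(-\tfrac12\|\Psi_u-\Psi_v\|^2\big).$$

On every edge, $K_{uv}=e^{-\delta}$, where

$$\delta=\sum_j\lambda_j\big(1-\cos(\pi/R_j)\big)\le\frac{5\pi^2}{R_0}\sum_{j\ge0}(3/4)^j\le\frac{200}{R_0}.$$

To bound the row sum at $u$, classify $v$ by the first scale $j$ with a nonzero inner product. Scale $0$ contributes at most $64^{R_0}$. Scale $j\ge1$ contributes at most $64^{R_j}e^{-\lambda_{j-1}}\le2^{-R_j}$, since $\lambda_{j-1}\ge5R_j$. Vertices with no such scale contribute at most $Ne^{-\lambda_J}\le1$. Hence

$$\sum_vK_{uv}\le64^{R_0}+2.$$

**Signed geometry.** Put $\gamma=1/R_0$, and choose vectors $\psi_u$ with Gram matrix $\gamma(I-S)\succeq0$. The bag consists of the $N$ points $\Psi_u\oplus\sigma\psi_u$, for $\sigma=\pm1$. At unit bandwidth its Gaussian kernel is

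$$C_{(u,\sigma),(v,\sigma')}=K_{uv}\exp\big(-\gamma+\sigma\sigma'\gamma(I-S)_{uv}\big).$$

If $u$ and $v$ are orthogonal at every scale, this equals $\exp(-\gamma-\sum_j\lambda_j)$. The family is thus $\Delta$-local with $\Delta\le2\sum_j64^{R_j}=2^{o(k)}$.

The symmetric block of $C$ has entries $2e^{-\gamma}K_{uv}\cosh(\gamma(I-S)_{uv})$ and does not depend on $f,g$. It is invariant under translations of $x$, and under advancing $t$ while rotating the digits. These maps act transitively, so all instances have the same degree $d$, with $1\le d\le2(64^{R_0}+2)$.

The antisymmetric block has entries $2e^{-\gamma}K_{uv}\sinh(\gamma(I-S)_{uv})$. It equals $\mu(I-\omega S)$, where

$$\mu=1-e^{-2\gamma}\in[\gamma,1],\qquad\omega=\frac{8e^{-\delta}\sinh(\gamma/8)}{\sinh\gamma}\in[e^{-\delta-\gamma},1].$$

The matrix $I+e^{\pm B/2}\frac\mu d(I-\omega S)$ is a scalar multiple of $I+\frac{a_\pm}2(I-S)$, with a scalar independent of $f,g$ and

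$$a_\pm=\frac{2\omega}{e^{\mp B/2}d/\mu+1-\omega}.$$

We have $e^{-B/2}d/\mu\le4R_02^{-R_0}$ and $1-\omega\le201/R_0$. For large $B$ it follows that $a_+\ge c'B$, for an absolute constant $c'>0$, while $a_-\le2e^{-B/2}$. Both bounds are uniform in $k$. Lemma 7 gives $p^{\rm G}(B)\ge c\sqrt B$. □
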